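\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\f}{{\bf f}}
\newcommand{\va}{{\bf a}}
\newcommand{\vt}{{\bf t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Id}{Id}

\begin{document}
\begin{frontmatter}
\title{Almost every fractional orthogonal array is a convex combination of orthogonal arrays}
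\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Appa, Magos, and Mourtos conjectured that a non-empty $(k,s)$ assignment polytope, the convex
hull of the orthogonal arrays (OAs) of index one with $k$ columns, $n$ symbols, and strength $s$,
has the same dimension as its linear relaxation. We prove that for all fixed $k>s\geq1$ it has
asymptotically the same \emph{volume} as $n\to\infty$. Thus the Birkhoff--von Neumann theorem,
which fails for Latin squares, holds for almost all points of the relaxation, for every strength
and every index. We deduce this from an explicit sufficient condition for membership in the
polytope. The condition also shows that the polytope contains the whole relaxation shrunk about
its center by the factor $1/\binom ks-o(1)$, which bounds the depth of every cutting plane
independently of $n$. Finally, we prove that for large $n$ every facet of the associated packing
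polytope with a small right hand side, other than the defining constraints, gives a facet of the
assignment polytope. In particular, the non-negativity constraints and all non-trivial maximal
clique inequalities define facets, for every strength.
\end{abstract}
\end{frontmatter}

\section{Introduction}
An integer linear description (ILD) determines two polyhedra: the set $P$ of its real solutions,
and the convex hull $P_I$ of its integer solutions. Linear programming sees only $P$, and cutting
plane methods work by removing parts of $P\setminus P_I$. Comparing $\dim(P_I)$ with $\dim(P)$
shows whether integrality forces new equations. It does not show how much of $P$ has to be removed,
or which inequalities remove it. We study these two questions for orthogonal arrays (OAs).

\begin{defn}
Let $[n]=\{1,\ldots,n\}$. A \emph{word} is an element of $[n]^k$. A \emph{$j$-tuple} is an
assignment of symbols from $[n]$ to $j$ of the $k$ columns, and a \emph{cell} is an $s$-tuple.
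An ${\rm OA}(\lambda n^s,k,n,s)$ is a multiset of words, its \emph{rows}, such that each cell lies
in exactly $\lambda$ rows.
\end{defn}

We fix $k>s\geq1$ and take $\lambda=1$ until Section~\ref{sec:discussion}. Put
$$r=\binom ks,\qquad \nu=n^{s-k},$$
so that each word contains $r$ cells and each cell lies in $1/\nu$ words. For a vector $\x$ indexed
by the words and a tuple $\sigma$, let $x(\sigma)=\sum_{w\supseteq\sigma}x(w)$. The frequency
vectors of OAs are the solutions of the ILD
\begin{equation}\label{eq:ild}
x(\sigma)=1\ \text{ for each cell }\sigma,\qquad \x\geq{\bf 0},\qquad \x\in\mathbb{Z}^{n^k}.
\end{equation}
Their convex hull $P_I=P^{(k,s)}_{n;I}$ is the \emph{$(k,s)$ assignment polytope}~\cite{AMM}.
The real solutions form the relaxation $P=P^{(k,s)}_n$, whose center $\bar\x$ has all entries equal
to $\nu$. The vertices of $P_I$ are permutation matrices for $(k,s)=(2,1)$, Latin squares for
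$(3,2)$, and sets of mutually orthogonal Latin squares for $s=2$ and $k\geq4$.

Appa, Magos, and Mourtos~\cite{AMM} conjectured that $\dim(P_I)=\dim(P)$ whenever
$P_I\neq\emptyset$. Bulutoglu~\cite{Bul} restricted the possible dimensions by representation theory
and proved the conjecture under a divisibility condition. Lee~\cite{Lee} found counterexamples, all
with $n<k$. Table~\ref{tab:known} lists the earlier results most relevant here. The entry of Linial
and Luria~\cite{LL} suggests that $P_I$ is only a small part of $P$. Our main result says that in
volume the opposite is true.

\begin{table}[t]
\centering\small
\caption{Earlier results comparing $P_I$ with $P$}\label{tab:known}
\begin{tabular}{llll}
\hline
$(k,s)$ & $n$ & Result & Reference\\
\hline
$(2,1)$ & all & $P_I=P$ & \cite{Bir}\\
$(3,2)$ & $n\to\infty$ & almost no vertex of $P$ lies in $P_I$ & \cite{LL}\\
$s\leq2$ & large & equal dimensions, classes of clique facets & \cite{AMM,MM}\\
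all & $n\nmid\binom js$ for $s\leq j<k$ & equal dimensions if $P_I\neq\emptyset$ & \cite{Bul}\\
$k\leq n+1$ & prime power & equal dimensions unless $(k,s)=(n+1,n-1)$ & \cite{Lee}\\
\hline
\end{tabular}
\end{table}

\begin{thm}\label{thm:vol}
Let $\vol$ be Lebesgue measure on the affine hull $\Aff(P^{(k,s)}_n)$. Then
$$\lim_{n\to\infty}\frac{\vol(P^{(k,s)}_{n;I})}{\vol(P^{(k,s)}_n)}=1.$$
\end{thm}

For example, almost every non-negative $n\times n\times n$ array with all line sums equal to one is
exactly a convex combination of Latin squares. We obtain Theorem~\ref{thm:vol} from a membership
criterion that can be checked by inspection.

\begin{defn}\label{def:diffuse}
A point $\z\in P$ is \emph{$(\gamma,\varepsilon,\delta)$-diffuse} if
\begin{enumerate}
\item[(i)] $z(\tau)\leq\delta$ for each $(s+1)$-tuple $\tau$, and
\item[(ii)] each cell lies in at most $\gamma/\nu$ words $w$ with $z(w)<\varepsilon\nu$.
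\end{enumerate}
\end{defn}

\begin{thm}\label{thm:member}
There is $\gamma=\gamma(k,s)>0$ with the following property. For each $\varepsilon\in(0,1/r)$ there
are $\delta>0$ and $n_0$ such that if $n\geq n_0$ and $\z$ is $(\gamma,\varepsilon,\delta)$-diffuse,
then
$$(1-\alpha)\z+\alpha\x\in P_I\qquad\text{for all }\x\in P\text{ and }
0\leq\alpha\leq 1/r-\varepsilon.$$
In particular, $\z\in P_I$.
\end{thm}

Taking $\z=\bar\x$ bounds the depth of all valid inequalities at once. Equality of dimensions says
only that the left hand side below is positive whenever the right hand side is.

\begin{cor}\label{cor:gap}
For each $\varepsilon>0$, all sufficiently large $n$, and every $\va\in\mathbb{R}^{n^k}$,
$$\max_{\x\in P_I}\va^{\top}(\x-\bar\x)\ \geq\
\Big(\frac1r-\varepsilon\Big)\max_{\x\in P}\va^{\top}(\x-\bar\x).$$
\end{cor}

Our last result identifies facets. A \emph{packing} is a set of words no two of which share a cell.
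The convex hull $Q$ of the incidence vectors of packings is a full-dimensional stable set polytope.
Many families of its facets are known, such as maximal clique inequalities and lifted odd hole
inequalities~\cite{Pad}.

\begin{thm}\label{thm:facets}
There is $\kappa=\kappa(k,s)>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(i)] Each inequality $x(w)\geq0$ defines a facet of $P_I$.
\item[(ii)] Let $\va^{\top}\x\leq b$ define a facet of $Q$, where $\va$ is a non-negative integer
vector and $1\leq b\leq\kappa n$. Then it defines a facet of $P_I$, unless it is a multiple of
$x(\sigma)\leq1$ for a cell $\sigma$.
\end{enumerate}
\end{thm}

The proof of Theorem~\ref{thm:member} rounds a point of $P$ to an almost complete packing by a
version of the nibble of R\"odl~\cite{Rodl} and Kahn~\cite{Kahn}, and completes the packing by a
theorem of Keevash~\cite{KeeII}. Garbe, Hancock, Hladk\'y, and Sharifzadeh~\cite{GHHS} combined these
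two tools to approximate limit objects by Latin squares. Such an approximation does not give
membership in $P_I$, since the completion may use some words far too often. We therefore exchange
every row of the completion for random rows. The exchange draws on Keevash's algebraic
templates~\cite{KeeI} and on the switching of linear subcodes used by Potapov~\cite{Pot}. The remaining
error is then one-sided and multiplicative, and convexity removes it. For packings, where no
completion is needed, constant factor bounds like Corollary~\ref{cor:gap} are classical~\cite{FKS}.

Section~\ref{sec:tools} collects the results that we quote, together with a consequence of the
analysis of variance (ANOVA) decomposition. Section~\ref{sec:nibble} contains the rounding procedure,
and Section~\ref{sec:trade} contains the exchange. Theorems~\ref{thm:member} and~\ref{thm:vol} are
proved in Section~\ref{sec:main}, and Theorem~\ref{thm:facets} in Section~\ref{sec:facets}.
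Section~\ref{sec:discussion} treats general $\lambda$ and the sharpness of the results.

For $I\subseteq[k]$, $w_I$ is the restriction of $w$ to $I$. Inequalities between vectors are
entrywise. A cell is \emph{free} for a packing $T$ if it lies in no row of $T$, and a word is free if
all its cells are. For distinct cells $\sigma,\tau$, let $z(\sigma,\tau)$ be the sum of $z(w)$ over
the words containing both. Definition~\ref{def:diffuse}(i) implies $z(\sigma,\tau)\leq\delta$.
A \emph{line in direction $i$} consists of the $n$ cells that extend a given $(s-1)$-tuple by a symbol
in a further column $i$. Its \emph{$l$th cell} is the one with symbol $l$ in that column. An event
holds \emph{with very high probability} if it fails with probability $O(n^{-C})$ for every $C$,
uniformly in all data except the fixed constants. Polynomially many such events hold simultaneously
with very high probability.

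\section{ANOVA, completion, and concentration}\label{sec:tools}
The ANOVA decomposition splits $\mathbb{R}^{n^k}$ into $2^k$ pairwise inequivalent, absolutely
irreducible representations of $\prod_{i=1}^kS_n$, indexed by the sets $I\subseteq[k]$;
see~\cite[Section 2]{Bul}. The orthogonal projections onto them are
\begin{equation}\label{eq:proj}
\Pi_I(w,w')=n^{-k}\prod_{i\in I}\big(n\,1_{\{w_i=w'_i\}}-1\big),\qquad
(\Pi_I\f)(w)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}n^{|J|-k}f(w_J).
\end{equation}
If $|I|>s$, then all cell sums of $\Pi_I\f$ vanish. The next lemma spreads a vector out without
changing its cell sums, while avoiding a sparse set of words.

\begin{lem}\label{lem:spread}
Let $B$ be a set of words such that each cell lies in at most $1/(2\cdot3^k\nu)$ of them. Suppose that
$|y(\sigma)|\leq t$ for each cell $\sigma$. Then some vector $\f$ vanishing on $B$ has the same cell
sums as $\y$ and satisfies $|f(w)|\leq2\cdot3^kt\nu$ for all $w$.
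\end{lem}
\begin{proof}
Let $\Pi=\sum_{|I|\leq s}\Pi_I$, which preserves cell sums. For $|J|\leq s$ we have
$|y(w_J)|\leq tn^{s-|J|}$, so by~(\ref{eq:proj}) the entries of $\Pi\y$ are at most $3^kt\nu$ in
absolute value. Put $\y_0=\y$, and write $\Pi\y_j=\f_j+\y_{j+1}$, where $\f_j$ vanishes on $B$ and
$\y_{j+1}$ vanishes off $B$. By induction, the cell sums of $\y_j$ are at most $2^{-j}t$ and the
entries of $\f_j$ are at most $2^{-j}3^kt\nu$ in absolute value. Take $\f=\sum_j\f_j$.
\end{proof}

We use the following special case of Keevash's theorem on partite decompositions.

\begin{thm}[{\cite[Theorem 1.7]{KeeII}}]\label{thm:keevash}
There is $h=h(k,s)$ such that for each $p\in(0,1]$ there are $\zeta=\zeta(p)\in(0,p]$ and $n_0$ with
the following property. Let $T$ be a packing with $n\geq n_0$. Suppose that for any $j\leq h$ distinct
lines in a common direction, the number of symbols $l$ for which all their $l$th cells are free
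differs from $p^jn$ by at most $\zeta n$. Then $T$ is contained in an OA.
\end{thm}

In the language of~\cite{KeeII}, the free cells form a blowup of the complete $s$-graph on $k$
vertices, and the hypothesis makes this blowup typical. It is also balanced: if $\rho$ is a tuple on
$J\subseteq I$ with $|I|=s$, then the number of free cells on $I$ that contain $\rho$ is $n^{s-|J|}$
minus the number of rows containing $\rho$, which does not depend on $I$. For $s=1$ the theorem is
trivial.

Besides the Chernoff and Hoeffding bounds, we need four probabilistic facts.
\begin{enumerate}
\item[(F1)] \emph{Bounded differences}~\cite{McD}. If changing the $j$th of several independent
variables changes $X$ by at most $c_j$, then $\Pr(|X-\E X|>t)\leq2\exp(-2t^2/\sum c_j^2)$. If $X$
depends on at most $k$ independent uniform permutations of $N$ points, and a transposition changes $X$
by at most $2/N$, then $\Pr(|X-\E X|>t)\leq2\exp(-t^2N/(8k))$.
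\item[(F2)] \emph{The Efron--Stein inequality}~\cite[Theorem 3.1]{BLM}. If $X$ is a function of
independent $\{0,1\}$-valued variables $\xi_j$, and $\Delta_jX$ is the change in $X$ when $\xi_j$ is
switched, then $\Var X\leq\sum_j\E[\xi_j(\Delta_jX)^2]$.
\item[(F3)] \emph{The local lemma.} Let $g_w$ be independent variables, and for $w\neq w'$ let
$A_{ww'}=A_{w'w}$ be an event determined by $g_w$ and $g_{w'}$. Suppose that
$\sum_{w'}\Pr(A_{ww'})\leq1/8$ for each $w$. Then with positive probability no $A_{ww'}$ occurs, and
conditioning on this at most doubles the probability of any event determined by one $g_w$. This
is~\cite[Theorem 2.1]{HSS} with the weights $2\Pr(A_{ww'})$.
\item[(F4)] \emph{Log-concave concentration}~\cite{LV}. There are absolute constants $C,c>0$ such that
if $X\in\mathbb{R}^n$ is log-concave with covariance of operator norm at most $S^2$, and $\Phi$ is
$L$-Lipschitz, then $\Pr(|\Phi(X)-\E\Phi(X)|>t)\leq C\exp(-ct/(LSn^{1/4}))$.
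\end{enumerate}

\section{Rounding a point of $P$ to an almost complete packing}\label{sec:nibble}
Let $\cA$ be a family of words, possibly with repetitions. A \emph{$\theta$-sample} of $\cA$ is the
random packing obtained by activating each member independently with probability $\theta$, and keeping
the activated members that share no cell with another activated member. The following lemma extends
such a sample to an almost complete packing. The vector $\y$ in it may have large entries.

\begin{lem}\label{lem:nibble}
For all $\varepsilon,\beta\in(0,1)$ and $D_0\geq1$ there is $\delta>0$ such that the following holds
for large $n$. Suppose that each cell lies in at most $D_0$ members of $\cA$. Let $T_0$ be a
$\theta$-sample of $\cA$, and let $y_0(w)=\Pr(w\in T_0)$. Let $\y,\z\geq{\bf 0}$ satisfy
$$\y_0+\y+\z\in P,\qquad y_0(\sigma)+y(\sigma)\leq1/r-\varepsilon,\qquad z(\sigma,\tau)\leq\delta$$
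for all cells $\sigma\neq\tau$. Then there is a random packing $T\supseteq T_0$ such that
\begin{enumerate}
\item[(i)] $\Pr(w\in T\setminus T_0)\leq y(w)+z(w)$ for each word $w$;
\item[(ii)] each cell is free with probability at most $\beta$;
\item[(iii)] with very high probability, each line has at most $\beta n$ free cells.
\end{enumerate}
\end{lem}
\begin{proof}
Put $b=\min(\varepsilon,\beta/7)$, $a=be^{-4r/b}$, $m=\lceil r/(ab)\rceil$, and
$D=\lceil\log^2n\rceil$.

\emph{Step 1: making the supports sparse.} Let $Dy'(w)$ and $Dz'(w)$ be independent Poisson variables
with means $(1-4b)Dy(w)$ and $(1-4b)Dz(w)$. With very high probability, all cell sums of $\y'$ and of
$\z'$ are within $b/2$ of their means, and $z'(\sigma,\tau)\leq2\delta$ for all $\sigma\neq\tau$.
Conditionally on this event, $\E\y'\leq\y$ and $\E\z'\leq\z$. It therefore suffices to fix such an
outcome and prove (i)--(iii) with $\y',\z'$ in place of $\y,\z$. Since $y_0(\sigma)\leq1/2$, we have
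\begin{equation}\label{eq:loads}
1-5b\leq y_0(\sigma)+y'(\sigma)+z'(\sigma)\leq1-b,\qquad y_0(\sigma)+y'(\sigma)\leq1/r-b/2.
\end{equation}
Moreover, each cell lies in at most $D$ words of the support of $\y'+\z'$.

\emph{Step 2: the process.} Round $0$ produces $T_0$, and it is followed by $2m$ further rounds. Let
$\x_i=\y'/m$ for $1\leq i\leq m$, and $\x_i=\z'/m$ for $m<i\leq2m$. Let $\pi_i(w)$ be the probability
that $w$ is free just before round $i$. In round $i$, activate each word $w$ with probability
$x_i(w)/\pi_i(w)$, independently of everything else. Add $w$ to the packing if it is activated, is
free, and shares no cell with another word activated in this round.

We show below by induction that
\begin{equation}\label{eq:pi}
\pi_i(w)\geq a\qquad\text{for all $w$ and }1\leq i\leq2m.
\end{equation}
When this holds for round $i$, that round is well defined, and the activation probabilities of the
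words sharing a cell with $w$ add up to at most $r/(am)\leq b$. So $w$ is added in round $i$ with
probability between $(1-b)x_i(w)$ and $x_i(w)$. This gives (i). A cell is covered at most once, so
by~(\ref{eq:loads}) it is free with probability at least $b$ at all times, and with probability at most
$6b$ at the end. This gives (ii). For $i\leq m+1$, the second part of~(\ref{eq:loads}) and a union bound
give $\pi_i(w)\geq rb/2\geq b$.

\emph{Step 3: a variance bound.} Let $i>m$, and assume~(\ref{eq:pi}) up to round $i$. For a cell
$\sigma$, let
$$H_\sigma=\sum_{v\supseteq\sigma}\frac{z'(v)}{\pi_i(v)}\,
1_{\{\text{all cells of $v$ other than $\sigma$ are free before round $i$}\}}.$$
We claim that $\Var H_\sigma\leq a^2/4$ if $\delta$ is small.

Call an attempt to activate a word in some round a \emph{trial}, and let $\xi_j$ indicate that trial
$j$ succeeds. Two trials are adjacent if their words share a cell. Suppose that $\xi_j=1$ and that
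switching $\xi_j$ changes whether a cell $\tau$ is free after round $t$. Then a path of at most $t+2$
successful trials leads from $j$ to a trial whose word contains $\tau$. To see this, consider the first
round after which the state of $\tau$ differs. Some word $v\supsete\tau$ is added in that round in
only one of the two runs. Either $j$ is the trial of $v$, or $j$ is adjacent to it, or some cell of $v$
was already in different states. In the last case we use induction on $t$.

Put $\ell=2m+2$, and let $R_j$ be the set of cells reached from $j$ by paths of at most $\ell$
successful trials. If $\xi_j=1$, then
$$|\Delta_jH_\sigma|\leq\frac1a\sum_{\tau\in R_j\setminus\{\sigma\}}z'(\sigma,\tau)
\leq\frac{2\delta}a|R_j|.$$
Hence (F2) gives
\begin{equation}\label{eq:ES}
\Var H_\sigma\leq\frac{2\delta}{a^2}\sum_{\tau\neq\sigma}z'(\sigma,\tau)\,
\E\sum_j\xi_j1_{\{\tau\in R_j\}}|R_j|.
\end{equation}
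The inner sum counts the pairs $(j,\tau')$ with $\xi_j=1$ and $\tau,\tau'\in R_j$. Each such pair
belongs to a connected set of at most $2\ell$ successful trials that covers $\tau$. The success
probabilities of the trials covering any one cell add up to at most $D_0+1/a$. Building a connected
set one trial at a time, we see that the expected number of such sets of size $t\leq2\ell$ is at most
$(2\ell r(D_0+1/a))^t$. Each of them accounts for at most $t^2r$ pairs. So the expectation
in~(\ref{eq:ES}) is bounded independently of $n$ and $\delta$. Since
$\sum_{\tau\neq\sigma}z'(\sigma,\tau)\leq r$, the claim follows.

\emph{Step 4: the induction step.} By the claim, every event $A$ satisfies
$|\E[H_\sigma1_A]-\Pr(A)\E H_\sigma|\leq a/2$. If $A$ is the event that $\sigma$ is free before round
$i$, then $\E[H_\sigma1_A]=z'(\sigma)\leq1$ and $\Pr(A)\geq b$. So $\E H_\sigma\leq(1+a/2)/b$. If $A$ is
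the event that a word $w$ is free before round $i$, then $\pi_i(w)\geq a$ gives
$$\E[H_\sigma1_A]\leq\pi_i(w)\frac{1+a/2}b+\frac a2\leq\frac2b\pi_i(w).$$
Given the earlier rounds, $\sigma$ is covered in round $i$ with probability at most $H_\sigma/m$.
Summing over the cells of $w$ yields $\pi_{i+1}(w)\geq(1-2r/(bm))\pi_i(w)$. As $m\geq4r/b$, we get
$\pi_{i+1}(w)\geq b(1-2r/(bm))^m\geq a$. This proves~(\ref{eq:pi}).

\emph{Step 5: concentration.} Each cell is covered by at most $D_0+2mD$ trials of positive
probability. Its final state depends only on those trials of positive probability that are joined to
it by a path of at most $\ell$ such trials. So the $n$ cells of a line can be split into
$(\log n)^{O(1)}$ classes, within each of which the final states are independent. By Hoeffding's
inequality in each class, the line has at most $7bn$ free cells with very high probability. This is
(iii).
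\end{proof}

\section{Exchanging one row for random rows}\label{sec:trade}
Let $q$ be the least prime with $q\geq k$. Evaluate polynomials over $\F_q$ at $k$ fixed distinct
points. The polynomials of degree less than $s$ give a linear code $\cC\subseteq\F_q^k$, and the monic
polynomials of degree $s$ give a coset $\cC'$ of $\cC$. Both are OAs with $q$ symbols. A non-zero
vector of $\cC$ has at most $s-1$ zero entries, and a vector of $\cC'$ has at most $s$.

Let $\cK$ be the space of linear maps $\F_q^k\to\cC$ that vanish on $\cC$. Let $\cL$ be the set of
linear maps $\F_q^k\to\cC$ that are the identity on $\cC$. Then $\cL$ is a coset of $\cK$, and
$\Id+K$ is invertible for each $K\in\cK$.

Now let $V$ be an $\F_q$-vector space with $N$ elements, and use $V$ as the set of symbols. Matrices
over $\F_q$ act on $V^k$. The maps in $\cL$ have the common image $\Lambda=\cC\otimes V$, and their
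fibers have size $N^{k-s}$. The set $\Lambda$ is an OA with $N$ symbols.

Fix $w\in V^k$. A \emph{seed} $g$ is a choice of $g_i(e)\in V$ for all $i\in[k]$ and
$e\in\F_q\setminus\{0\}$. Put $g_i(0)=w_i$, and put $g(c)=(g_1(c_1),\ldots,g_k(c_k))$ for
$c\in\F_q^k$. Define two lists of words:
\begin{align*}
\Out(w,g):&\quad Lg(c)\ \text{ for } c\in\cC\setminus\{0\},\ L\in\cL;\\
\In(w,g):&\quad g(c)\ \text{ for }c\in\cC',\quad\text{and}\quad
(\Id+K)g(c)\ \text{ for }c\in\cC\setminus\{0\},\ K\in\cK\setminus\{0\}.
\end{align*}
They have $M$ and $M+1$ members, where $M=(q^s-1)q^{s(k-s)}$. All members of $\Out(w,g)$ lie in
$\Lambda$.

\begin{lem}\label{lem:trade}
\begin{enumerate}
\item[(i)] The list $\Out(w,g)$ together with $w$ covers the same multiset of cells as $\In(w,g)$.
\item[(ii)] Let $g$ be uniformly random. If a member of either list is defined by $c$, and
$c_i\neq0$, then its $i$th entry is uniform on $V$.
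\item[(iii)] For uniformly random $g$, any two members of $\Out(w,g)$ coincide with probability at most
$1/N$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $|I|=s$. Some $L_I\in\cL$ preserves the coordinates in $I$, and $\cL=L_I+\cK$. So for each
$v\in V^k$, the lists $(Lv)_{L\in\cL}$ and $((\Id+K)v)_{K\in\cK}$ have the same multiset of
restrictions to $I$. Apply this to each $v=g(c)$ with $c\in\cC\setminus\{0\}$. The terms with $K=0$,
together with $w=g(0)$, form the list $(g(c))_{c\in\cC}$. It covers the same cells as
$(g(c))_{c\in\cC'}$, since $\cC$ and $\cC'$ are OAs. This proves (i).

Each entry of each member is a constant plus an $\F_q$-linear combination of the variables $g_i(e)$,
$e\neq0$. It is uniform on $V$ if this combination is non-trivial. For $u\in V$, adding $eu$ to every
$g_i(e)$ adds $(c_1u,\ldots,c_ku)$ to each member defined by $c$. This proves (ii). It also proves
(iii) for two members defined by different vectors $c$.

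Finally, consider $Lg(c)$ and $L'g(c)$ with $L\neq L'$. A non-zero row of $L-L'$ vanishes on $\cC$, so
it has at least $s+1$ non-zero entries. One of them is in a position $i$ with $c_i\neq0$. Hence some
entry of $(L-L')g(c)$ is uniform on $V$.
\end{proof}

\section{Writing a point of $P$ as a convex combination of OAs}\label{sec:main}
From now on, let
$$\gamma=\frac1{8\cdot3^k(2M+1)q^k}.$$
We first prove Theorem~\ref{thm:member} up to a one-sided error.

\begin{lem}\label{lem:approx}
For all $\varepsilon\in(0,1/r)$ and $\eta\in(0,1/2)$ there is $\delta>0$ such that the following holds
for large $n$. Let $\z$ be $(\gamma,\varepsilon,\delta)$-diffuse, $\x\in P$,
$0\leq\alpha\leq1/r-\varepsilon$, and $\vt=(1-\alpha)\z+\alpha\x$. Then some $\x^*\in P_I$ satisfies
$\x^*\leq(1+7\eta)\vt$.
\end{lem}
\begin{proof}
We construct a random OA and let $\x^*$ be its expected frequency vector. With $h$ and $\zeta$ as in
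Theorem~\ref{thm:keevash}, put
$$\theta=\frac{\eta\varepsilon}{2\cdot3^kq^{2k}},\qquad
\omega=\frac14\Big(\frac\theta2\Big)^M(1-\theta)^{Mrq^k},\qquad
p=\frac{\eta\varepsilon\omega}{16M^2q^{2k}},\qquad \beta=\frac{\zeta(p)}{2h}.$$
Let $2\delta$ be the constant given by Lemma~\ref{lem:nibble} for $\varepsilon/2$, $\beta$, and
$D_0=q^k$. Let $B=\{w:z(w)<\varepsilon\nu\}$.

\emph{Step 1: the templates.} Let $N$ be the power of $q$ with $n/q<N\leq n$, and cover $[n]$ by $q$
sets of size $N$. Their $k$-fold products are $q^k$ \emph{boxes}. Assign each word to one box that
contains it. Identify each side of each box with $V$ by an independent uniformly random bijection.
Then each box contains a copy of $\Lambda$, its \emph{template}. For a word $w$, the lists $\Out(w,g)$
and $\In(w,g)$ are formed in the box assigned to $w$. Call a seed $g$ \emph{good} for $w$ if the members
of $\Out(w,g)$ are distinct and neither list meets $B$.

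Fix a box, a point of $V^k$ in the role of $w$, and one of the $2M+1$ positions in the two lists. Let
this position be defined by $c$, and let $I=\{i:c_i=0\}$, so that $|I|\leq s$. Condition on the
bijections for the columns in $I$. Each tuple on $I$ lies in at most $\gamma n^{k-|I|}$ words of $B$.
So the proportion of seeds for which the member in this position lies in $B$ has mean at most
$\gamma(n/N)^{k-|I|}\leq\gamma q^k$. By Lemma~\ref{lem:trade}(ii), a transposition in one of the
remaining bijections changes this proportion by at most $2/N$. By (F1), with very high probability all
these proportions are at most $2\gamma q^k\leq1/(4(2M+1))$. In that case, by
Lemma~\ref{lem:trade}(iii), at least half of the seeds are good for each word. We condition on this
event, and keep the bijections fixed until Step 5.

\emph{Step 2: a packing.} Let $\cA$ list, for each box, the template words outside $B$. Each cell lies
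in at most $q^k$ members of $\cA$. Let $T_0$ be a $\theta$-sample of $\cA$, and let
$y_0(w)=\Pr(w\in T_0)$. The cell sums of $\y_0$ are at most $\theta q^k\leq\varepsilon/2$. By
Lemma~\ref{lem:spread}, some $\f$ vanishing on $B$ has the same cell sums and has entries at most
$\eta\varepsilon\nu$ in absolute value. Thus $-\eta\z\leq\f\leq\eta\z$.

Since $1-\alpha\geq1/2$, the vector $(1-\alpha)\z-\f$ lies between ${\bf 0}$ and $2\z$. So
Lemma~\ref{lem:nibble} applies with $\alpha\x$ and $(1-\alpha)\z-\f$ in place of $\y$ and $\z$. It
gives a random packing $T\supseteq T_0$ with
\begin{equation}\label{eq:T}
\Pr(v\in T)\leq y_0(v)+t(v)+\eta z(v).
\end{equation}
Delete each row of $T$ independently with probability $p$, and call the result $T'$. Each cell is free
for $T'$ with probability at most $p+\beta\leq2p$.

\emph{Step 3: two likely events.} We first check the hypothesis of Theorem~\ref{thm:keevash} for $T'$.
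Fix $T$ satisfying Lemma~\ref{lem:nibble}(iii), and take $j\leq h$ distinct lines in a common
direction. A row that meets two of them contains two distinct $(s-1)$-tuples, and there is at most one
such row for each pair. So for all but $h\beta n+h^2$ symbols $l$, the $l$th cells lie in $j$ distinct
rows of $T$. Different symbols $l$ use disjoint sets of rows. Hence, for these symbols, the events that
all $j$ cells become free are independent and have probability $p^j$. Since $h\beta=\zeta(p)/2$, the
hypothesis holds with very high probability.

Next, call a seed $g$ \emph{usable} for $w$ if it is good, and the members of $\Out(w,g)$ enter $T_0$
from the template of the box of $w$ and are not deleted. These members share no cells with each other,
and they share cells with at most $Mrq^k$ other members of $\cA$. So a good seed is usable with
probability at least $4\omega$, and the proportion of usable seeds has mean at least $2\omega$.

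This proportion is a function of the independent activations in $\cA$ and the deletion decisions. Each
seed depends on at most $2Mrq^k$ of these variables. A word shares a cell with at most $r$ words of a
template, and by Lemma~\ref{lem:trade}(ii) each template word lies in $\Out(w,g)$ for at most a
proportion $M/N$ of the seeds. So in (F1) we may take $c_j\leq rM/N$ and $\sum c_j\leq2Mrq^k$.
Therefore, with very high probability, the proportion of usable seeds is at least $\omega$ for
\emph{every} word $w$.

Let $G$ be the intersection of these two events. On $G$, Theorem~\ref{thm:keevash} gives a set $Z$ of
further rows such that $T'\cup Z$ is an OA. Each line has at most $2pn$ cells that are free for $T'$.
So for $j<s$, each $j$-tuple lies in at most $2pn^{s-j}$ rows of $Z$.

\emph{Step 4: removing $Z$.} Fix an outcome in $G$. For each $w\in Z$, choose $g_w$ independently and
uniformly among the usable seeds for $w$. If $c$ has zero set $I$, then for each word $v$,
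$$\sum_{w\in Z}\Pr(g_w(c)=v)\leq\frac{|\{w\in Z:w_I=v_I\}|}{\omega N^{k-|I|}}\leq
\begin{cases}
2pq^k\nu/\omega&\text{if }|I|<s,\\
q^k\nu\,1_{\{v_I\text{ is free for }T'\}}/\omega&\text{if }|I|=s.
\end{cases}$$
The case $|I|=s$ occurs only for $c\in\cC'$, and only once for each $I$. In each of the $q^k$ boxes,
$\Id+K$ is a bijection, and the fibers of $L$ have size $N^{k-s}\leq1/\nu$. Hence the expected number
of occurrences of $v$ is at most $2pMq^{2k}/\omega$ in the lists $\Out(w,g_w)$, and at most
\begin{equation}\label{eq:in}
\frac{\nu}{\omega}\Big(2p(M+1)q^{2k}+q^k\,|\{\text{cells of $v$ free for $T'$}\}|\Big)
\end{equation}
in the lists $\In(w,g_w)$.

Let $A_{ww'}$ be the event that $\Out(w,g_w)$ and $\Out(w',g_{w'})$ have a common member. Then
$\sum_{w'}\Pr(A_{ww'})\leq2pM^2q^{2k}/\omega\leq1/8$. By (F3) we may condition on no $A_{ww'}$
occurring, which at most doubles~(\ref{eq:in}). Now, for all $w\in Z$, remove $w$ and $\Out(w,g_w)$ from
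$T'\cup Z$, and insert $\In(w,g_w)$. The removed words are distinct rows of $T'\cup Z$. By
Lemma~\ref{lem:trade}(i), each cell is still covered exactly once, so the result is an OA.

\emph{Step 5: the expectation.} Each row of this OA lies in $T$ or was inserted. No word of $B$ is
inserted. For $v\notin B$, we use~(\ref{eq:in}), the bound $2p$ from Step 2, and $r\leq q^k$. The
expected number of insertions of $v$, counted as zero outside $G$, is at most
$$8p(M+1)q^{2k}\nu/\omega\leq\eta\varepsilon\nu\leq\eta z(v).$$

It remains to average over the bijections. We have $y_0(v)=0$ for $v\in B$. A word of a box lies in its
template with probability $N^{s-k}\leq q^k\nu$, and the conditioning in Step 1 at most doubles this. So
for $v\notin B$ the average of $y_0(v)$ is at most $2\theta q^{2k}\nu\leq\eta z(v)$. Conditioning on $G$
costs a factor $1+o(1)$. By~(\ref{eq:T}) and $\z\leq2\vt$, we conclude that
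$$\x^*\leq(1+o(1))(\vt+3\eta\z)\leq(1+7\eta)\vt.\qedhere$$
\end{proof}

The error in Lemma~\ref{lem:approx} is a small multiple of another point of $P$. Since the lemma holds
for every $\x\in P$, this error can be cancelled.

\begin{proof}[Proof of Theorem~\ref{thm:member}]
Put $\xi=\varepsilon/2$ and $\alpha_1=1/r-\xi$. We apply Lemma~\ref{lem:approx} with $\xi$ in place of
$\varepsilon$ and with $\eta=\xi/7$. A $(\gamma,\varepsilon,\delta)$-diffuse point $\z$ is also
$(\gamma,\xi,\delta)$-diffuse. Fix $\va\in\mathbb{R}^{n^k}$. Let $\mu\geq0$ and $\mu_I$ be the maxima of
$\va^{\top}(\x-\z)$ over $P$ and over $P_I$, and let $\x\in P$ attain $\mu$.

For $\vt=(1-\alpha_1)\z+\alpha_1\x$, the lemma gives $\x^*\in P_I$ with $\x^*\leq(1+\xi)\vt$. The vector
$(1+\xi)\vt-\x^*$ is non-negative, and its cell sums equal $\xi$. So it equals $\xi\x'$ for some
$\x'\in P$. Hence
$$(1+\xi)\alpha_1\mu=\va^{\top}(\x^*-\z)+\xi\va^{\top}(\x'-\z)\leq\mu_I+\xi\mu.$$
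Thus $\mu_I\geq(\alpha_1-\xi)\mu=(1/r-\varepsilon)\mu$. As $\va$ was arbitrary, the separation theorem
gives $\alpha(P-\z)\subseteq P_I-\z$ for $0\leq\alpha\leq1/r-\varepsilon$.
\end{proof}

To prove Theorem~\ref{thm:vol}, we show that almost every point of $P$ is diffuse.

\begin{proof}[Proof of Theorem~\ref{thm:vol}]
Let $\varepsilon=\gamma/4$, let $\delta$ be given by Theorem~\ref{thm:member}, and let $\x$ be uniformly
distributed on $P$. By symmetry, $\E\x=\bar\x$.

Let $X$ be a linear function of $\x$ that is non-negative and non-constant on $P$, with mean $\mu$. Then
$X$ has a log-concave density, so $H(t)=-\log\Pr(X>t)$ is convex, with $H(0)=0$. The variable $H(X)$ is
exponential with mean one, so Jensen's inequality gives $H(\mu)\leq1$. Markov's inequality gives
$H(2\mu)\geq\log2$. By convexity,
\begin{equation}\label{eq:tails}
\Pr(X\leq t\mu)\leq t\quad(0\leq t\leq1),\qquad \Pr(X>t\mu)\leq2^{-t/2}\quad(t\geq2).
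\end{equation}
For an $(s+1)$-tuple $\tau$ we have $\E x(\tau)=1/n$. So Definition~\ref{def:diffuse}(i) holds with very
high probability. Also, (\ref{eq:tails}) gives $\Var x(w)=O(\nu^2)$.

Fix a cell on the columns $I$. Partition the words containing it into \emph{diagonals}, the orbits of
the map that adds $1$ modulo $n$ to every entry outside $I$. The covariance matrix of $\x$ commutes with
$\prod_{i=1}^kS_n$, and the cell sums of $\x$ are constant. By Schur's lemma, this matrix is
$\sum_{|J|>s}\lambda_J\Pi_J$ with all $\lambda_J\geq0$. Distinct words $w,w'$ of a diagonal differ in
every column outside $I$, and each $J$ in the sum contains such a column. So~(\ref{eq:proj}) gives
$|\Pi_J(w,w')|\leq\Pi_J(w,w)/(n-1)$. Hence the restriction of $\x$ to a diagonal is a log-concave vector
in $\mathbb{R}^n$ whose covariance has norm at most $2\Var x(w)=O(\nu^2)$.

Let $\Phi$ be the average over the diagonal of $\min\{1,\max\{0,2-x(w)/(\varepsilon\nu)\}\}$. This
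function has Lipschitz constant $1/(\varepsilon\nu\sqrt n)$, and $\E\Phi\leq2\varepsilon=\gamma/2$
by~(\ref{eq:tails}). By (F4), $\Pr(\Phi>\gamma)\leq\exp(-\Omega(n^{1/4}))$. If $\Phi\leq\gamma$, then at
most $\gamma n$ words of the diagonal have $x(w)<\varepsilon\nu$. A union bound over all diagonals gives
Definition~\ref{def:diffuse}(ii). So with very high probability $\x$ is diffuse, and then $\x\in P_I$ by
Theorem~\ref{thm:member}.
\end{proof}

\section{Transferring facets from the packing polytope}\label{sec:facets}
Call a function on a box \emph{additive} if it is a sum of functions that each depend on at most $s$
coordinates. The additive functions on $[n]^k$ are the linear combinations of the left hand sides of the
equations in ILD~(\ref{eq:ild}). For a function $f$ and a word $o$, put
$$f_o(w)=\sum_{|I|\leq s}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}f(w_J,o_{[k]\setminus J}).$$
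Then $f_o$ is additive. By inclusion--exclusion, $f_o(w)=f(w)$ whenever $f$ is additive on a box
containing $w$ and $o$.

Let $\kappa=\min\{\zeta(1)/2,\,1/(2^{s+2}r)\}$. By Theorem~\ref{thm:keevash} with $p=1$, for large $n$
each packing with at most $2\kappa n$ rows is contained in an OA. The next lemma combines this with the
dimension criterion of Bulutoglu.

\begin{lem}\label{lem:additive}
Let $n$ be large. Let $\cT$ be a family of packings with at most $\kappa n$ rows each, such that each
cell is free for some member. Let $W$ be the set of words that are free for some member. Suppose that
for each $T\in\cT$, the value $\f^{\top}\x$ is the same for all OAs $\x$ containing $T$. Then exactly one
additive function agrees with $f$ on $W$.
\end{lem}
\begin{proof}
Call a symbol \emph{$T$-new} in a column if no row of $T$ has it in that column. Call a word $T$-new if
all its entries are. We first show that
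\begin{equation}\label{eq:local}
f(w)=f_o(w)\qquad\text{if $T\in\cT$, $w$ is free for $T$, and $o$ is $T$-new.}
\end{equation}
Choose a box with sides of size $q$ that contains $w$ and $o$, and whose other symbols are all $T$-new.
Each cell of this box is free for $T$. So $T$ together with an OA on the box is a packing, and it extends
to an OA. In this extension we may replace the OA on the box by any other. Hence $f$ has the same sum
over all OAs on the box. Since $q\nmid\binom js$ for $s\leq j<k$, we have
$\dim(P^{(k,s)}_{q;I})=\dim(P^{(k,s)}_q)$ by~\cite[Corollary 2]{Bul}. So $f$ is additive on the box,
which proves~(\ref{eq:local}).

For each cell $\sigma$, fix $T_\sigma\in\cT$ for which $\sigma$ is free. Call $o$ \emph{admissible} for
$w$ if it is $T_\sigma$-new for all cells $\sigma$ of $w$. In that case, each word
$(w_J,o_{[k]\setminus J})$ with $|J|\leq s$ is free for one of these packings, namely for any $T_\sigma$
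with $w_J\subseteq\sigma\subseteq w$. If $o'$ is also admissible for $w$, then by~(\ref{eq:local}) the
functions $f$ and $f_{o'}$ agree on these words. Therefore $f_o(w)=(f_{o'})_o(w)=f_{o'}(w)$. Let
$f^*(w)$ be this common value.

By the choice of $\kappa$, any $2^sr+1$ members of $\cT$ have a common new word. So admissible words
exist, and~(\ref{eq:local}) gives $f^*=f$ on $W$. For any two words $v,w$, the box
$\prod_i\{v_i,w_i\}$ has at most $2^sr$ cells, so a single $o$ is admissible for all its words. On this
box $f^*=f_o$ is additive, and hence $f^*(w)=(f^*)_v(w)$. Fixing $v$ shows that $f^*$ is additive.

For uniqueness, let $f$ be additive and vanish on $W$. For admissible $o$, the value $f(w)=f_o(w)$ is a
combination of values of $f$ on $W$. So $f=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:facets}]
By Theorem~\ref{thm:member}, $\Aff(P_I)=\Aff(P)$. Let $F$ be the face of $P_I$ in question. We show that
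$F$ is a non-empty proper face, and that each equation $\f^{\top}\x=d$ valid on $F$ is a combination of
the cell equations and the equation defining $F$.

(i) Let $F$ be defined by $x(w_0)=0$. It is a proper face because $\bar\x\in P_I$. Let $\cT$ consist of
the packings $\{w\}$ such that $w\neq w_0$ and $w$ shares a cell with $w_0$. Every OA containing a member
of $\cT$ lies in $F$, so $F\neq\emptyset$.

Given $v\neq w_0$, choose $s$ columns, including one where $v$ and $w_0$ differ. Let $w$ agree with $w_0$
in these columns, and differ from both $v$ and $w_0$ in all the others. Then $\{w\}\in\cT$, and $v$ is
free for it. So $W$ contains every word except $w_0$, and each cell is free for some member of $\cT$. By
Lemma~\ref{lem:additive}, $f$ is an additive function plus a multiple of the indicator of $w_0$, as
required.

(ii) Call a packing \emph{tight} if it attains $\va^{\top}\x=b$. Let $\cT$ be the family of tight
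packings contained in the support of $\va$. Each has at most $b\leq\kappa n$ rows. If all tight packings
covered some cell $\sigma$, then our facet of $Q$ would be defined by $x(\sigma)\leq1$. So each cell is
free for some member of $\cT$.

Since the inequality is valid for $Q$, the vector $\va$ vanishes on $W$. Hence every OA containing a
member of $\cT$ lies in $F$, and $F\neq\emptyset$. If $F=P_I$, then $\va$ would be additive, and the
uniqueness in Lemma~\ref{lem:additive} would give $\va={\bf 0}$. So $F$ is a proper face.

By Lemma~\ref{lem:additive}, after subtracting cell equations from $\f^{\top}\x=d$ we may assume that $f$
vanishes on $W$. Let $T'$ be any tight packing, and let $T\in\cT$ be its intersection with the support of
$\va$. Extend $T$ to an OA. All rows outside $T$, both of $T'$ and of this OA, lie in $W$. So $f$ has the
same sum over $T'$ as over the OA, namely $d$. Thus $\f^{\top}\x=d$ holds on the whole facet of $Q$.
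Since $Q$ is full-dimensional, $(\f,d)$ is a multiple of $(\va,b)$.
\end{proof}

\section{Generalization to arbitrary index and discussion}\label{sec:discussion}
Let $P^{(k,s,\lambda)}_{n;I}$ be the convex hull of the frequency vectors of all
${\rm OA}(\lambda n^s,k,n,s)$, and let $P^{(k,s,\lambda)}_n=\lambda P$ be its relaxation. Repeating each
row $\lambda$ times shows that $\lambda P_I\subseteq P^{(k,s,\lambda)}_{n;I}\subseteq\lambda P$. This
gives the following corollary.

\begin{cor}
After scaling by $\lambda$, Theorems~\ref{thm:vol} and~\ref{thm:member} and Corollary~\ref{cor:gap} hold
for $P^{(k,s,\lambda)}_{n;I}$, uniformly in $\lambda\geq1$.
\end{cor}

The next two examples show that neither condition in Definition~\ref{def:diffuse} can be dropped. The
first also shows that the factor $1/r$ is close to best possible for $s=1$.

\begin{ex}
Let $s=1$, and let $m=k-1$ be a prime power. Any two rows of an ${\rm OA}(m^2,k,m,2)$ agree in one
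column, so the variables of these $m^2$ words add up to at most $1$ on $P_I$. Let $\x\in P$ have value
$1/m$ on these words and value $1$ on the words $(l,\ldots,l)$ with $m<l\leq n$. Then
$(1-\alpha)\bar\x+\alpha\x\notin P_I$ for $\alpha>1/(k-1)$. So the factor $1/r=1/k$ cannot be raised
beyond $1/(k-1)$. For $k\geq3$ and $1/(k-1)<\alpha\leq1-\varepsilon$, this point satisfies
Definition~\ref{def:diffuse}(ii) but lies outside $P_I$.
\end{ex}

\begin{ex}
Let $(k,s)=(3,1)$ and $n=2m$ with $m$ odd. Label half of the symbols $0$ and the other half $1$. Let $\z$
equal $2\nu$ on the words whose labels have even sum, and $0$ elsewhere. Then $\z\in P$, and
$z(\tau)=1/n$ for each $2$-tuple $\tau$. An OA inside the support of $\z$ would need $m/2$ rows of each of
the types $000$, $011$, $101$, and $110$. So $\z\notin P_I$, and Theorem~\ref{thm:member} fails for
$\gamma=1/2$.
\end{ex}

In summary, for fixed $k$ and $s$ and many symbols, the integrality constraints of ILD~(\ref{eq:ild})
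remove a vanishing proportion of the relaxation, and they remove no diffuse point. The assignment
polytope also inherits every facet of the packing polytope with a small right hand side, apart from the
cell constraints.

Two questions remain open. The first is to find the best factor in Corollary~\ref{cor:gap}; we do not
know it even for Latin squares. The second is how fast $k$ may grow with $n$ in Theorem~\ref{thm:vol}.
Our threshold for $n$ depends on Theorem~\ref{thm:keevash} and is very large, so the results say nothing
about a particular small order such as $n=10$. Some restriction is necessary, because the volume ratio is
zero in the examples of Lee~\cite{Lee} with $k=n+1$.

\end{document}
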